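# Minimax estimation for linear parabolic SPDEs in two space dimensions with unknown damping factors and unknown operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear parabolic SPDE on the unit square with drift operator $\theta_2L-\theta_0$ and noise covariance $\epsilon^2L^{-\alpha}$, where the self-adjoint operator $L$ is itself unknown. We assume only that the $k$-th eigenvalue of $L$ is of order $k$ and that its quadratic form dominates the Dirichlet energy. This covers uniformly elliptic divergence form operators with measurable coefficients. The equation is assumed stable, and the volatility $\epsilon$ is known and at most polynomially small. From averages over $M\times M$ cells at $N$ time steps, we estimate the damping parameter $\alpha$ with error $1/M+\log N/N$, without estimating $L$.

For $N\gtrsim M\log M$, the minimax rates over this class are exactly $1/M$ for $\alpha$ and $\log M/M$ for $\theta_2$. If the initial value is non-degenerate and $\epsilon^2\log M\le1$, the minimax rate for $\theta_0$ is $\epsilon+N^{-1/2}+\log M/M$. The factor $\log M$ disappears from both rates when $\alpha$ is known. For $\log M\le N\ll M\log M$, our upper and lower bounds for $\alpha$ and $\theta_2$ differ by at most a factor $\log N$.

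**Keywords and phrases.** Damping parameter, high frequency spatio-temporal data, linear parabolic SPDEs, measurable coefficients, minimax rates, small volatility parameter

## 1 Introduction

Parabolic stochastic partial differential equations (SPDEs) describe quantities that diffuse through a medium under random forcing. The spatial smoothness of the forcing is governed by a damping parameter, which has to be learned from the data. In applications, the medium is often inhomogeneous and not known either.

Let $D=(0,1)^2$. We study
$$
dX_t=-AX_t\,dt+\epsilon\,dW_t^Q,\qquad A=\theta_2L-\theta_0,\qquad Q=L^{-\alpha},\qquad t\in[0,1].\tag{1.1}
$$
The damping parameter $\alpha>0$, the diffusive parameter $\theta_2>0$, the reaction parameter $\theta_0$, the initial value and the positive self-adjoint operator $L$ are unknown. The volatility parameter $\epsilon\in(0,1]$ is known. The main example is $L=-\nabla\cdot(a\nabla)+V$ with measurable coefficients. Equations of the form (1.1) also define the diffusion-based Matérn fields of Lindgren *et al.* [10].

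The spectral method of Huebner and Rozovskii [8] uses known eigenfunctions. Bibinger and Trabs [3] and Hildebrandt and Trabs [7] treated grid observations for constant coefficients. The local measurements of Altmeyer and Reiss [1] and Altmeyer *et al.* [2] allow variable coefficients, provided they are smooth. Pasemann and Reiss [12] developed information bounds for observations with noise.

Bossert [4] and Tonaki *et al.* [15] constructed estimators of the damping parameter for constant coefficients. Our starting point is Tonaki *et al.* [16], who considered small noise and $\alpha\in(0,3)$. From $N$ time steps and a thinned grid of order $N$ points, they estimated $\alpha$ with error at best $1/N$, and then the coefficient parameters. Their main question was what it costs not to know $\alpha$. Their upper bounds lose a factor $\log N$, and no lower bound was given. In parametric stationary Gaussian models, a loss of this kind was shown to be necessary by Brouste and Fukasawa [5] and Simas and Wallin [14].

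The estimators of $\alpha$ in [4, 15, 16] compare increments at two scales. They need a scaling law with a small remainder, which is derived from the explicit eigenfunctions. A measurable medium may look different at every scale, and then no such law is available. We know of no published rate for $\alpha$ in (1.1) in that setting.

In this paper we show that neither the eigenfunctions nor a scaling law is needed, and we determine the cost of not knowing $\alpha$ when $L$ is unknown. The data are averages over $M^2$ cells. We assume that $L$ is coercive with eigenvalues of order $k$, that the equation is stable, and that $\epsilon$ is at most polynomially small. Under these conditions we estimate $\alpha$, in any given compact subset of $(0,\infty)$, with error $1/M+\log N/N$. For $M\gtrsim N$ this is within a logarithm of the best rate that [16] obtains with explicit eigenfunctions. For $N\gtrsim M\log M$ our lower bounds match, and they show that the logarithmic loss for $\theta_2$ cannot be avoided. The same holds for the spatial term in the rate for $\theta_0$, under the further conditions in Table 1.

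The method uses the relation between the variance of each mode and its decay rate, which holds wherever the eigenvalues lie. We test this relation by comparing a linear and a quadratic trace of the covariance. Several ingredients are borrowed:

- Inferring the size of one unit from the first two moments of a sum of units is the idea of fluctuation analysis (Sigworth [13]).
- Traces of powers of a covariance are estimated by products over distinct samples in Kong and Valiant [9].
- Removing large modes with a pilot sample comes from randomized linear algebra (Halko *et al.* [6], Meyer *et al.* [11]).
- Our time filters are fractional splines (Unser and Blu [18]).

The main technical point is that the random projection used to remove the large modes commutes with $L$ on average, up to the discretization error, although $L$ is never estimated.

Our results have three limitations. We do not treat advection, since $L$ is self-adjoint for a known inner product. The lower bounds concern the whole class of Section 2, and the rates over differential operators alone may be faster. A logarithmic gap remains for $\alpha$ and $\theta_2$ when $N\ll M\log M$.

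Section 2 describes the model. Section 3 gives the estimators and the main results, and Section 4 contains the proofs.

## 2 Preliminaries

### 2.1 Eigenfunctions and eigenvalues

Let $H=L^2(D)$. The operator $L$ is given by positive numbers $\mu_k$ and an orthonormal system $\{e_k\}_{k\ge1}$ of $H$, with $e_k\in H^1(D)$ and $Le_k=\mu_ke_k$. The system need not be complete. We put $\lambda_k=\theta_2\mu_k-\theta_0$.

The parameter $(\alpha,\theta_2,\theta_0)$ lies in $\Xi=\Xi_\alpha\times\Xi_2\times\Xi_0$, a product of non-degenerate compact intervals with $\Xi_\alpha,\Xi_2\subset(0,\infty)$. Let $\bar\alpha=\max\Xi_\alpha$, and fix $\Lambda\ge1$.

**[A1]** For every $k$, both $\mu_k$ and $\lambda_k$ lie in $[k/\Lambda,\Lambda k]$. For finite sums,
$$\Big\|\nabla\sum_ka_ke_k\Big\|^2\le\Lambda\sum_k\mu_ka_k^2 .$$
The initial value $X_0$ is deterministic, belongs to the closed span of $\{e_k\}$, and satisfies $\|X_0\|\le\Lambda$.

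**[A2]** $\|e^{-A}X_0\|\ge1/\Lambda$.

Let $\mathcal P(\Lambda)$ be the set of all $(\alpha,\theta_2,\theta_0,L,X_0)$ satisfying [A1], and let $\mathcal P_0(\Lambda)$ be the subset satisfying [A2] as well.

**Remark 1.**

(i) Let $L=-\nabla\cdot(a\nabla)+V$, where $a$ is measurable, symmetric, bounded and uniformly elliptic, and $V\ge0$ is bounded. Impose Dirichlet conditions on an unknown open subset of $D$ containing a disc of given radius, and extend functions by zero. By the min-max principle, the conditions on $L$ hold for large $\Lambda$, provided $\min_k\lambda_k$ is bounded away from zero. The ratio $\mu_k/k$ is not required to converge.

(ii) The model of [16] without advection is the case $L=\mu_0-\partial_y^2-\partial_z^2$. Our $\theta_0$ is then their $\theta_0+\theta_2\mu_0$.

(iii) Knowledge of $\epsilon$ fixes the normalization of $L$. Without it, $\theta_2$ would not be identifiable.

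### 2.2 Driving noise and coordinate processes

Let $W_t^Q=\sum_k\mu_k^{-\alpha/2}w_k(t)e_k$, with independent standard Wiener processes $w_k$. The mild solution of (1.1) is $X_t=\sum_kx_k(t)e_k$, where
$$dx_k=-\lambda_kx_k\,dt+\epsilon\mu_k^{-\alpha/2}dw_k .$$
The stationary variance of $x_k$ is $v_k=\epsilon^2\mu_k^{-\alpha}/(2\lambda_k)$, and $\sum_kv_k\lesssim\epsilon^2$.

### 2.3 Observations

Divide $D$ into $M^2$ equal squares. Let $P$ be the orthogonal projection onto the functions that are constant on each square. We observe $PX_{i/N}$ for $i=0,\dots,N$. The Poincaré inequality on each square and [A1] give
$$
\Big\|(I-P)\sum_ka_ke_k\Big\|^2\le\frac{\Lambda^2}{M^2}\sum_kka_k^2 .\tag{2.1}
$$
We impose one balance condition, with an arbitrary known constant $\gamma>0$.

**[B]** $(M\wedge N)^{-\gamma}\le\epsilon\le1$.

### 2.4 Some notation

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms, and $f\otimes g$ for the map $x\mapsto\langle g,x\rangle f$. An operator is called diagonal if it has the form $\sum_kb_k\,e_k\otimes e_k$.

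Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\Xi,\Lambda,\gamma$. Throughout, $M\wedge N$ is sufficiently large. The notation $U=O_p(\varrho)$ is uniform: for each $\eta>0$ there is a $K$ such that $\mathsf P(|U|>K\varrho)\le\eta$ over the whole class considered, for all large $M\wedge N$ and all $\epsilon$ satisfying [B].

## 3 Main results

Let $r$ be the smallest even integer with $r\ge3(1+\bar\alpha)+2\gamma$, and set
$$
p=\Big\lceil\log N\vee\frac NM\Big\rceil,\qquad\tau=\frac pN\asymp\frac1M+\frac{\log N}N,\qquad n=\Big\lfloor\frac1{20(r+1)\tau}\Big\rfloor .
$$
Note that $n\le M$. We use the $r$-th differences
$$\mathsf T_sX_t=\sum_{l=0}^r(-1)^l\binom rlX_{t+ls}.$$

### 3.1 Estimation of $\alpha$

Put $u_k=\tau\lambda_k$ and $\sigma=\epsilon^2\theta_2^\alpha\tau^{1+\alpha}/2$. Then
$$
v_k=\sigma\rho_ku_k^{-1-\alpha},\qquad\rho_k=\Big(\frac{\lambda_k}{\theta_2\mu_k}\Big)^\alpha=1+O(1/k).\tag{3.1}
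$$
For a weight $\phi$ concentrated on $u\asymp1$, this suggests
$$\sum_kv_k^2\,\phi(u_k)\approx\sigma\sum_kv_k\,u_k^{-1-\alpha}\phi(u_k).$$
Both sides are traces, and we now construct their empirical versions.

Split $[0,1]$ into four blocks $[a_j,a_j+1/4]$, where $a_j=(j-1)/4$. Let $s_j$ be the first observation time not smaller than $a_j+1/8$, and put $t_{j,i}=s_j+(i-1)(r+1)\tau$ for $i=1,\dots,n$.

The first two blocks serve to remove the large modes. Spatial differences play this role in [16], but they need not commute with an unknown $L$. For $j=1,2$, let $G_j$ be the orthogonal projection onto the span of the vectors $P\mathsf T_\tau X_{t_{j,i}}$, $i\le n$, and set $\Pi_j=P-G_j$.

The last two blocks give lagged covariances. For $j=3,4$ and integers $0\le h\le N/20$, let
$$
\widehat K_{j,h}=\frac1n\sum_{i=1}^nP\mathsf T_\tau X_{t_{j,i}}\otimes P\mathsf T_\tau X_{t_{j,i}+r\tau+h/N}.
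$$
All times used with index $j$ lie in block $j$.

To produce fractional powers of $u_k$, let $U_p$ be the mean of $p$ independent uniform variables on $(0,1)$. For an integer $\ell$ and a real $a\in[1,\ell-1]$, define the deterministic weights
$$
g_{\ell,a}(t)=\frac1{\Gamma(a)}\sum_{l=0}^\ell(-1)^l\binom\ell l\,\mathsf E\big[(t-l-U_p)_+^{a-1}\big],\qquad w_h(\ell,a)=\frac1p\,g_{\ell,a}\Big(\frac hp\Big),
$$
where $x_+^0=\mathbf 1_{\{x>0\}}$. Put $\widehat K(\ell,a)=\sum_{0\le h\le N/20}w_h(\ell,a)\widehat K_{3,h}$, and
$$
S_1(a)=\frac1n\operatorname{tr}\big(\Pi_1\widehat K(3r,a)\Pi_2\big),\qquad S_2(a)=\frac1n\operatorname{tr}\big(\Pi_1\widehat K(r,a)\Pi_2\widehat K_{4,0}\big).
$$
We define
$$
\widehat\alpha=\underset{\alpha'\in\Xi_\alpha}{\operatorname{argmin}}\ \big|S_1(\alpha'+3)S_2(1)-S_1(\alpha'+2)S_2(2)\big|,
$$
taking the smallest minimizer.

**Theorem 3.1.** *Under [B], uniformly over $\mathcal P(\Lambda)$,*
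$$\widehat\alpha-\alpha=O_p\Big(\frac1M+\frac{\log N}N\Big).$$

**Remark 2.** The estimator depends on the data only through the inner products $\langle PX_{i/N},PX_{i'/N}\rangle$. It uses neither the positions of the cells nor the values of $\epsilon$ and $\Lambda$. The theorem includes the case $\epsilon=1$.

### 3.2 Estimation of $\theta_2$

Define
$$
\widehat\theta_2=\bigg(\frac{2S_2(1)}{\epsilon^2\tau^{1+\widehat\alpha}S_1(\widehat\alpha+2)}\bigg)^{1/\widehat\alpha},
$$
projected onto $\Xi_2$. Here and below, an estimator takes a fixed value in its interval when its formula is undefined.

**Theorem 3.2.** *Under [B], uniformly over $\mathcal P(\Lambda)$,*
$$\widehat\theta_2-\theta_2=O_p\Big(\frac{\log M}M+\frac{(\log N)^2}N\Big).$$
*If $\alpha$ is known and used in place of $\widehat\alpha$, the error is $O_p(1/M+\log N/N)$.*

### 3.3 Estimation of $\theta_0$

Let $M_0=\lfloor M\wedge N^{1/4}\rfloor$. Merge the cells into an $M_0\times M_0$ array of rectangles with sides at most $2/M_0$, and let $P_0$ be the corresponding averaging projection. With $N_0=\lfloor N/(10(r+1))\rfloor$ and $t_i'=s_1+(i-1)(r+1)/N$, set
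$$
\widehat Q=\frac N{\epsilon^2\binom{2r-2}{r-1}N_0}\sum_{i=1}^{N_0}P_0\mathsf T_{1/N}X_{t'_i}\otimes P_0\mathsf T_{1/N}X_{t'_i}.
$$
Let $t_*=\lfloor N/2\rfloor/N$ and $\delta=1-t_*$. Define $F_{\alpha,\theta_2}(x)=\exp(-\delta\theta_2x^{-1/\alpha})$ for $x>0$, and $F_{\alpha,\theta_2}(0)=0$. Since $e^{-\delta A}=e^{\delta\theta_0}F_{\alpha,\theta_2}(Q)$, we set
$$
\widehat\theta_0=\frac1\delta\log\frac{\langle PX_1,PX_{t_*}\rangle}{\langle F_{\widehat\alpha,\widehat\theta_2}(\widehat Q)PX_{t_*},PX_{t_*}\rangle},
$$
projected onto $\Xi_0$. No particular mode has to be selected, and no spectral gap is needed.

**Theorem 3.3.** *Under [B], uniformly over $\mathcal P_0(\Lambda)$,*
$$\widehat\theta_0-\theta_0=O_p\Big(\epsilon+\frac1{\sqrt N}+\frac{\log M}M\Big).$$
*If $\alpha$ is known and used in place of $\widehat\alpha$ throughout, $\log M/M$ can be replaced by $1/M$.*

### 3.4 Lower bounds

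We call $\varrho$ a *lower bound* for a parameter $\vartheta$ if
$$\inf_{\widetilde\vartheta}\ \sup_{\mathcal P_0(\Lambda)}\mathsf P\big(|\widetilde\vartheta-\vartheta|\ge c\varrho\big)\ge\frac14$$
for some $c>0$ and all large $M\wedge N$. The infimum runs over all estimators.

**Theorem 3.4.** *There is a $\Lambda_0$, depending only on $\Xi$, such that the following holds for $\Lambda\ge\Lambda_0$ and $\epsilon\in(0,1]$.*

1. *If $\log M\le N$, then $1/(M\wedge N)$ is a lower bound for $\alpha$, and $\log(M\wedge N)/(M\wedge N)$ is a lower bound for $\theta_2$.*
2. *If $\epsilon^2\log M\le1$, then $\epsilon+N^{-1/2}+\log M/M$ is a lower bound for $\theta_0$.*

*If $\alpha$ is fixed and known, the bounds for $\theta_2$ and $\theta_0$ hold with the logarithmic factors removed. All the bounds remain valid when $\{e_k\}$ is required to be complete in $H$ and contained in $H_0^1(D)$.*

Table 1 collects the cases in which the upper and lower bounds agree.

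**Table 1.** Minimax rates over $\mathcal P_0(\Lambda)$, for $\Lambda\ge\Lambda_0$ and under [B].

| Parameter | $\alpha$ known | $\alpha$ unknown | Further condition |
|---|---|---|---|
| $\alpha$ | – | $1/M$ | $N\gtrsim M\log M$ |
| $\theta_2$ | $1/M$ | $\log M/M$ | $N\gtrsim M\log M$ |
| $\theta_0$ | $\epsilon+N^{-1/2}+1/M$ | $\epsilon+N^{-1/2}+\log M/M$ | $\epsilon^2\log M\le1$ |

In particular, at the resolution $M^2\asymp N$ of the thinned data in [16], the minimax rate for $\alpha$ with an unknown operator is $N^{-1/2}$.

## 4 Proofs

Three elementary results, Lemmas 4.3–4.5, are proved in Subsection 4.5.

### 4.1 Proof of Theorem 3.1

Enlarge the probability space. On block $j$, let $\widetilde X^j$ solve (1.1) with the same noise, started at time $a_j$ from the stationary law. Choose the four starting values independently of each other and of the noise. The four processes are then stationary and independent.

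We have $X_t-\widetilde X_t^j=e^{-(t-a_j)A}\zeta_j$ with $\mathsf E\|\zeta_j\|^2\lesssim1$. Since $(1-e^{-s\lambda})^re^{-\lambda/8}\lesssim s^r$ for $\lambda>0$,
$$
\|\mathsf T_s(X-\widetilde X^j)_t\|\lesssim s^r\|\zeta_j\|\qquad(a_j+1/8\le t\le a_j+1/4-rs).\tag{4.1}
$$

Let $Z_j,V_{j,h}:\mathbb R^n\to H$ be the maps whose $i$-th columns are
$$\sigma^{-1/2}\mathsf T_\tau\widetilde X^j_{t_{j,i}}\qquad\text{and}\qquad\sigma^{-1/2}\mathsf T_\tau\widetilde X^j_{t_{j,i}+r\tau+h/N}.$$
Until Step 3 below, $G_j$, $\Pi_j$, $\widehat K_{j,h}$ and $S_1,S_2$ denote the statistics computed from $\sigma^{-1/2}\widetilde X^j$.

Put $d_k=(k/n)^{-\alpha}(1+k/n)^{-1}$ and $\mathcal D=\sum_kd_k\,e_k\otimes e_k$. We have $u_k\asymp k/n$ and $\rho_k\asymp1$. By Lemma 4.3, the rows $Z_j^*e_k$ are independent centered Gaussian vectors with
$$
c\,d_kI_n\le\operatorname{Cov}(Z_j^*e_k)\le C\,d_kI_n ,\tag{4.2}
$$
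and the same holds for $V_{j,h}$. That lemma also gives
$$
K_h:=\frac1n\mathsf E[Z_jV_{j,h}^*]=\sum_k\rho_ku_k^{-1-\alpha}(1-e^{-u_k})^{2r}e^{-u_kh/p}\,e_k\otimes e_k .
$$
Hence $\|K_h\|\lesssim1$, $\|K_h\|_1\lesssim n$ and $\|K_h\|_2^2\lesssim n$, uniformly in $h$.

**Lemma 4.1.** *Write $Z=Z_1$, $G=G_1$, $\Pi=\Pi_1$, $\overline\Pi=\mathsf E\Pi$ and $\omega_k=\langle\overline\Pi e_k,e_k\rangle\in[0,1]$.*

1. *With probability at least $1-Ce^{-n}$,*
$$\|PZx\|\ge\tfrac12\|Zx\|\ge c\sqrt n\,|x|\quad(x\in\mathbb R^n),\qquad\|\Pi\mathcal D^{1/2}\|\le C,\qquad\|\Pi\mathcal D^{1/2}\|_2^2\le Cn.$$
2. *For every deterministic trace class operator $B$,*
$$\mathsf E\big|\operatorname{tr}((\Pi-\overline\Pi)B)\big|\lesssim n^{-1/2}\|B\|_2+e^{-n}\|B\|_1 .$$
3. *For every $k$, $\|\overline\Pi e_k-\omega_ke_k\|^2\lesssim k/n^2$.*
4. *For each fixed integer $J$ and large $M$, at least $n$ indices $k\in(Jn,(J+3)n]$ satisfy $\omega_k\ge1/4$.*

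*Proof.* (1) For $y\ge1/2$, let $Z_{>y}$ be the part of $Z$ formed by the rows $k>yn$. These rows satisfy $\sum d_k\lesssim ny^{-\alpha}$ and $\max d_k\le y^{-\alpha}$. Apply Gaussian concentration to $\|Z_{>y}x\|$ for $x$ in a $1/2$-net of the unit sphere with at most $5^n$ points. This gives, with probability at least $1-e^{-n}$,
$$
\|Z_{>y}\|\le C\sqrt n\,y^{-\alpha/2},\tag{4.3}
$$
where $C$ does not depend on $y$.

Let $\Omega_1$ and $\Omega_2$ consist of the first $\lfloor n/2\rfloor$ and the first $2n$ of the rows $d_k^{-1/2}Z^*e_k$. The same argument gives $\|\Omega_1\|\le\|\Omega_2\|\le C\sqrt n$ with probability at least $1-e^{-n}$.

Each of $\Omega_1^{\top}$ and $\Omega_2$ has $d\in\{n,2n\}$ rows and at most $d/2$ columns. By (4.2), it maps a fixed unit vector to a Gaussian vector with covariance at least $cI_d$. This vector has norm at most $2\eta\sqrt n$ with probability at most $(C\eta)^d$. A net of mesh $\eta/C$ has at most $(3C/\eta)^{d/2}$ points. For a small constant $\eta$, the union bound shows that both matrices have smallest singular value at least $\eta\sqrt n$, with probability at least $1-Ce^{-n}$.

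It follows that $\|Zx\|\ge d_{2n}^{1/2}|\Omega_2x|\ge c\sqrt n\,|x|$. By (4.3), there is a constant $y$ with $\|Z_{>y}x\|\le\frac14\|Zx\|$ for all $x$. By (2.1) and $n\le M$,
$$\|(I-P)(Z-Z_{>y})x\|\le\Lambda\sqrt{y/M}\,\|Zx\|\le\tfrac14\|Zx\|.$$
Hence $\|PZx\|\ge\frac12\|Zx\|$.

The last two bounds follow the argument of [6]. Write $Z=E_1\Omega_1+Z_{>1/2}$, where $E_1$ has columns $d_k^{1/2}e_k$, $k\le n/2$. Since $\Pi Z=0$, we have $\Pi E_1=-\Pi Z_{>1/2}\Omega_1^+$, where $+$ denotes the pseudo-inverse. This operator has norm at most $C$ and rank at most $n/2$. The remaining entries of $\mathcal D$ are bounded and have sum $O(n)$.

(2) Consider injective linear maps $Y,Y'$ from $\mathbb R^n$ to the range of $P$, with associated projections $G,\Pi$ and $G',\Pi'$. Then
$$
\Pi-\Pi'=\Pi G'-G\Pi'=\Pi(Y'-Y)Y'^+-\big(\Pi'(Y-Y')Y^+\big)^*.\tag{4.4}
$$
On the finite-dimensional space of such linear maps, with the Hilbert–Schmidt inner product, write $PZ=\Sigma^{1/2}\xi$ with $\xi$ standard Gaussian.

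By (4.2), every $B'$ in this space satisfies
$$\|\Sigma^{1/2}B'\|_2^2=\operatorname{Var}\operatorname{tr}(B'^*Z)\le C\|\mathcal D^{1/2}B'\|_2^2 .$$
By duality, $\|\Pi\,\Sigma^{1/2}\xi'\|_2\le C\|\Pi\mathcal D^{1/2}\|\,\|\xi'\|_2$ for every $\xi'$ and every fixed projection $\Pi\le P$.

Consider the set of $\xi$ on which $\|(PZ)^+\|\le C/\sqrt n$ and $\|\Pi\mathcal D^{1/2}\|\le C$. By (4.4), the function $\xi\mapsto\operatorname{tr}(\Pi B)$ is Lipschitz on this set, with constant $Cn^{-1/2}\|B\|_2$. Extend it to the whole space with the same constant, and truncate it at $\pm\|B\|_1$. By the Gaussian Poincaré inequality, the extension has variance $O(\|B\|_2^2/n)$. By (1), it differs from $\operatorname{tr}(\Pi B)$ with probability at most $Ce^{-n}$. This proves (2).

(3) Let $R=I-2e_k\otimes e_k$ and $\kappa=\|(I-P)e_k\|\le\Lambda\sqrt k/M$. Then $RZ$ has the same law as $Z$, and $\|PR-RP\|\le4\kappa$.

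Let $G'$ project onto the range of $PRZ$. The operator $G''=RGR$ projects onto the range of $RPZ$. When (1) holds for both $Z$ and $RZ$,
$$\|PRZx-RPZx\|\le4\kappa\|Zx\|\le8\kappa\min\{\|PRZx\|,\|RPZx\|\}.$$
Thus $\|(I-G')G''\|$ and $\|(I-G'')G'\|$ are at most $8\kappa$, and so $\|G'-G''\|\le16\kappa$. Since $\mathsf EG'=\mathsf EG$ and $\|P-RPR\|\le4\kappa$,
$$\|\overline\Pi-R\overline\Pi R\|\le20\kappa+Ce^{-n}.$$
Finally, $(\overline\Pi-R\overline\Pi R)e_k=2(\overline\Pi e_k-\omega_ke_k)$ and $n\le M$.

(4) Since $\sum_k\langle(\mathsf EG)e_k,e_k\rangle\le n$, at most $2n$ terms exceed $1/2$. By (2.1), $\|Pe_k\|^2\ge3/4$ for $k\le(J+3)n$ and large $M$. ∎

Let $b_p(u)=\mathsf Ee^{-uU_p}$, which lies in $[e^{-u/2},1]$ by Jensen's inequality. For $a\in[2,\bar\alpha+3]$, define the deterministic but unknown function
$$
\Phi(a)=\frac1n\sum_k\omega_k^2\,(1-e^{-u_k})^{5r}\,b_p(u_k)\,u_k^{-1-\alpha-a}.
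$$

**Proposition 4.2.** *The statistics computed from the observations satisfy*
$$
\sup_{a\in[2,\bar\alpha+3]}\big|\sigma^{-1}S_1(a)-\Phi(a)\big|=O_p(\tau),\qquad\sigma^{-2}S_2(a)-\Phi(a+1+\alpha)=O_p(\tau)\quad(a=1,2).
$$

*Proof.* **Step 1: fluctuations.** Let $\mathcal G$ be the event on which Lemma 4.1(1) holds for both $Z_1$ and $Z_2$. Since $\Pi_j=P\Pi_jP$, we may replace $\widehat K_{j,h}$ by $Z_jV_{j,h}^*/n$ in all traces. By Lemma 4.4, for deterministic $B$,
$$
\operatorname{Var}\operatorname{tr}\big(BZ_jV_{j,h}^*/n\big)\lesssim n^{-1}\|\mathcal D^{1/2}B\mathcal D^{1/2}\|_2^2 .\tag{4.5}
$$
Condition on the first two blocks, and work on $\mathcal G$. Summing (4.5) over matrix entries gives
$$\mathsf E\|\Pi_1\widehat K_{3,h}\Pi_2\|_2^2\lesssim\|K_h\|_2^2+n^{-1}\|\Pi_1\mathcal D^{1/2}\|_2^2\|\Pi_2\mathcal D^{1/2}\|_2^2\lesssim n .$$
Apply (4.5) to the fourth block with $B=\Pi_1\widehat K_{3,h}\Pi_2$, and use $\|\Pi_j\mathcal D^{1/2}\|\le C$. It follows that replacing $\widehat K_{4,0}$ by $K_0$ in $\operatorname{tr}(\Pi_1\widehat K_{3,h}\Pi_2\widehat K_{4,0})$ causes a mean square error $O(1)$.

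Now let $K'\in\{I,K_0\}$. Since $\|\mathcal D^{1/2}\Pi_2K'\Pi_1\mathcal D^{1/2}\|_2^2\lesssim n$, replacing $\widehat K_{3,h}$ by $K_h$ in $\operatorname{tr}(\Pi_1\widehat K_{3,h}\Pi_2K')$ also causes a mean square error $O(1)$.

Finally, without conditioning on $\mathcal G$, replace the independent projections $\Pi_1$ and $\Pi_2$ by $\overline\Pi$, one at a time. By Lemma 4.1(2), the mean absolute error is $O(1)$.

These bounds are uniform in $h$. By Lemma 4.5, the weights have an envelope $\bar w_h$, independent of $a$, with $\sum_h\bar w_h\lesssim1$. Put $K(\ell,a)=\sum_{0\le h\le N/20}w_h(\ell,a)K_h$. We conclude that, uniformly in $a$,
$$
nS_1(a)=\operatorname{tr}\big(\overline\Pi K(3r,a)\overline\Pi\big)+O_p(1),\qquad nS_2(a)=\operatorname{tr}\big(\overline\Pi K(r,a)\overline\Pi K_0\big)+O_p(1).
$$

**Step 2: bias.** By Lemma 4.5, $K(\ell,a)$ differs by $O(\tau\|K_0\|_1)=O(1)$ in trace norm from the diagonal operator $K^\circ$ with entries
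$$K^\circ_k=\rho_k(1-e^{-u_k})^{2r+\ell}\,b_p(u_k)\,u_k^{-1-\alpha-a}.$$
For the pairs $(\ell,a)$ in use, $0\le K_k^\circ\lesssim(1+k/n)^{-2-\alpha}$.

Write $\overline\Pi e_k=\omega_ke_k+f_k$, so that $f_k\perp e_k$. For $K'\in\{I,K_0\}$ we have $K'e_k=K'_ke_k$, so the cross terms vanish and
$$
\operatorname{tr}(\overline\Pi K^\circ\overline\Pi K')=\sum_k\omega_k^2K_k^\circ K_k'+\sum_kK_k^\circ\langle K'f_k,f_k\rangle .
$$
By Lemma 4.1(3), the last sum is at most
$$C\sum_k(1+k/n)^{-2-\alpha}\,k/n^2\lesssim1 .$$
In the first sum, each term is $O(u_k\wedge u_k^{-3})$. By (3.1), replacing $\rho_k$ by $1$ therefore changes this sum by at most $C\sum_kk^{-1}(u_k\wedge u_k^{-3})\lesssim1$.

What remains is $n\Phi(a)$ when $(\ell,K')=(3r,I)$, and $n\Phi(a+1+\alpha)$ when $(\ell,K')=(r,K_0)$. Since $1/n\asymp\tau$, this proves the proposition for the stationary copies.

**Step 3: return to $X$.** Condition [B] gives $\epsilon\gtrsim\tau^{2\gamma}$. By (4.1) and the choice of $r$, replacing $\widetilde X^j$ by $X$ changes every column of $Z_j$ and $V_{j,h}$ by at most
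$$\eta:=C\sigma^{-1/2}\tau^r\max_j\|\zeta_j\|=O_p\big(\tau^{5(1+\bar\alpha)/2}\big).$$
Suppose that $\mathcal G$ holds and $\eta$ is small. Then $PZ_j$ changes by at most $\sqrt n\,\eta$ in norm, and (4.4) shows that $\Pi_j$ changes by $O(\eta)$ in norm. Set
$$\Theta=1+\frac1n\sum_{h\le N/20}\bar w_h\big(\|Z_3\|_2^2+\|V_{3,h}\|_2^2\big)+\frac1n\big(\|Z_4\|_2^2+\|V_{4,0}\|_2^2\big).$$
Then $\mathsf E\Theta\lesssim1+\operatorname{tr}\mathcal D\lesssim n^{1+\bar\alpha}$. The operators $\widehat K(\ell,a)$ and $\widehat K_{4,0}$ have trace norm $O(\Theta)$, and they change by $O(\eta\Theta)$ in trace norm. Hence $nS_1$ and $nS_2$ change by $O(\eta\Theta^2)=O_p(1)$, uniformly in $a$. The factors $\sigma^{-1}$ and $\sigma^{-2}$ in the statement come from homogeneity. ∎

We now finish the proof of Theorem 3.1. Direct summation gives $\Phi+|\Phi'|\lesssim1$.

Apply Lemma 4.1(4) with $J=1$ and with $J=\lceil8\Lambda^2\rceil$. This gives two sets of at least $n$ indices with $\omega_k\ge1/4$ and $u_k\asymp1$. On the first set $\lambda_k\le4\Lambda n$, and on the second $\lambda_k\ge8\Lambda n$. In particular, $\Phi\gtrsim1$.

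The quantity $(\log\Phi)''(a)$ is the variance of $\log u_k$ under the probability weights proportional to the terms of $\Phi(a)$. Each of the two sets has probability at least $c$, and their values of $\log u_k$ differ by at least $\log2$. Hence $(\log\Phi)''\gtrsim1$.

Consequently, $\alpha'\mapsto\log\{\Phi(\alpha'+3)/\Phi(\alpha'+2)\}$ has derivative at least $c$, and
$$
\big|\Phi(\alpha'+3)\Phi(\alpha+2)-\Phi(\alpha'+2)\Phi(\alpha+3)\big|\gtrsim|\alpha'-\alpha|\qquad(\alpha'\in\Xi_\alpha).
$$
By Proposition 4.2, the left side differs by $O_p(\tau)$, uniformly in $\alpha'$, from $\sigma^{-3}$ times the contrast defining $\widehat\alpha$. The left side vanishes at $\alpha'=\alpha$, so it is $O_p(\tau)$ at the minimizer. Therefore $\widehat\alpha-\alpha=O_p(\tau)$. ∎

### 4.2 Proof of Theorem 3.2

Proposition 4.2, Theorem 3.1 and the bounds on $\Phi$ give $S_2(1)/S_1(\widehat\alpha+2)=\sigma(1+O_p(\tau))$. Before projection onto $\Xi_2$, we therefore have
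$$\widehat\alpha\log\widehat\theta_2=\alpha\log\theta_2+(\alpha-\widehat\alpha)\log\tau+O_p(\tau).$$
The error of $\widehat\theta_2$ is thus $O_p(\tau\log(1/\tau))$, and it is $O_p(\tau)$ when $\alpha$ replaces $\widehat\alpha$. Projection does not increase it. ∎

### 4.3 Proof of Theorem 3.3

Put $q_k=\mu_k^{-\alpha}\lesssim1$ and $\varrho=M_0^{-2}$. Then
$$M_0^2/N\le N^{-1/2}\le\varrho\lesssim M^{-2}+N^{-1/2}.$$
Let $\widetilde Q$ be the version of $\widehat Q$ computed from $\widetilde X^1$.

By Lemma 4.3, $\mathsf E\widetilde Q=P_0Q_NP_0$, where $Q_N$ is diagonal with entries $q_{N,k}\lesssim1$ and $|q_{N,k}-q_k|\lesssim k/N$. Lemmas 4.3 and 4.4 also give
$$\operatorname{Var}\langle\widetilde Qf,f'\rangle\lesssim N^{-1}\|f\|^2\|f'\|^2 .$$
Let $E_0=I-P_0$. As in (2.1), $\|E_0e_k\|^2\lesssim k\varrho$. Moreover,
$$
\langle(P_0Q_NP_0-Q_N)e_k,e_l\rangle=\langle Q_NE_0e_k,E_0e_l\rangle-(q_{N,k}+q_{N,l})\langle E_0e_k,E_0e_l\rangle ,
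$$
and $\|(P_0Q_NP_0-Q_N)e_k\|\lesssim\|E_0e_k\|$. Since $P_0$ has rank $M_0^2$, we obtain
$$
\mathsf E\big|\langle(\widetilde Q-Q)e_k,e_l\rangle\big|\lesssim kl\varrho,\qquad\mathsf E\|(\widetilde Q-Q)e_k\|^2\lesssim k^2\varrho .\tag{4.6}
$$

The vectors $\sqrt N\epsilon^{-1}P_0\mathsf T_{1/N}\widetilde X^1_{t_i'}$ have second moment $O(M_0^2)$. By (4.1) and [B], they change uniformly by $O_p(N^{1/2+\gamma-r})=O_p(N^{-2})$ when $X$ replaces $\widetilde X^1$. Hence $\|\widehat Q-\widetilde Q\|=O_p(1/N)$.

Write $F=F_{\alpha,\theta_2}$ and $B=\widehat Q-Q$. The function $F$ is twice continuously differentiable on $[0,\infty)$, with $F'$ and $F''$ bounded uniformly over $\Xi$. Let square brackets denote divided differences. From $(\widehat Q-q_k)e_k=Be_k$ we obtain
$$
\langle(F(\widehat Q)-F(Q))e_k,e_l\rangle=F[q_l,q_k]\langle Be_k,e_l\rangle+\langle F[\widehat Q,q_l,q_k]Be_k,Be_l\rangle .
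$$
Let $f=e^{-t_*A}X_0=\sum_kf_ke_k$, so that $|f_k|\lesssim e^{-ck}$. By (4.6),
$$
\big|\langle(F(\widehat Q)-F(Q))f,f\rangle\big|\lesssim\sum_{k,l}|f_kf_l||\langle Be_k,e_l\rangle|+\Big(\sum_k|f_k|\|Be_k\|\Big)^2=O_p(\varrho).
$$

The derivatives of $F_{\alpha,\theta_2}(x)$ in $\alpha$ and $\theta_2$ are bounded uniformly in $x\ge0$. Indeed, with $y=x^{-1/\alpha}$, they are bounded multiples of $y\log y\,e^{-\delta\theta_2y}$ and $ye^{-\delta\theta_2y}$. Also, by (2.1) and $\sum_kv_k\lesssim\epsilon^2$,
$$\|PX_{t_*}-f\|+\|PX_1-e^{-\delta A}f\|=O_p(\epsilon+1/M).$$
Thus the numerator and denominator in $\widehat\theta_0$ equal $e^{\delta\theta_0}\langle F(Q)f,f\rangle$ and $\langle F(Q)f,f\rangle$, up to errors
$$O_p\big(\epsilon+1/M+\varrho+|\widehat\alpha-\alpha|+|\widehat\theta_2-\theta_2|\big).$$
By [A2], $e^{\delta\theta_0}\langle F(Q)f,f\rangle\ge\|e^{-A}X_0\|^2\ge\Lambda^{-2}$. The result follows from Theorems 3.1 and 3.2, since $(\log N)^2/N\lesssim N^{-1/2}$. If the stated rate does not tend to zero, the bound holds because $\Xi_0$ is compact. ∎

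### 4.4 Proof of Theorem 3.4

In this subsection, constants depend only on $\Xi$. We construct pairs of models with Kullback–Leibler divergence at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Whenever this distance is at most $1/2$, every estimator errs by half the distance between the two parameter values, with probability at least $1/4$ under one of the models (see [17, Chapter 2]).

**A family of operators.** Let $m=M^2$. Order the functions $2\sin(\pi l_1y)\sin(\pi l_2z)$, $1\le l_1,l_2\le M$, by increasing energy, and call them $\varphi_1,\dots,\varphi_m$. Then $\|\nabla\varphi_k\|^2\le8\pi^2k$. The $k$-th Dirichlet eigenvalue of $D$ obeys the same bound.

Consider the subspace of $H_0^1(D)$ that is orthogonal in $H$ to all $\varphi_k$ and to the range of $P$. Its codimension is at most $2m$. Let $\psi_1,\psi_2,\dots$ be the orthonormal eigenfunctions of the Dirichlet form on this subspace. By the min-max principle, $\|\nabla\psi_k\|^2\le8\pi^2(k+2m)$.

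Given $\beta_k\in(0,1]$ with $1-\beta_k\le k/m$, set
$$
e_k=\sqrt{\beta_k}\,\varphi_k+\sqrt{1-\beta_k}\,\psi_k\quad(k\le m),\qquad e_k=\psi_k\quad(k>m).
$$
These functions are orthonormal, their gradients are mutually orthogonal, and $\|\nabla e_k\|^2\le32\pi^2k$. Take $X_0=\beta_1^{-1/2}e_1$. If $\beta_1\ge1/2$ and $\mu_k\asymp\lambda_k\asymp k$, then [A1] and [A2] hold for large $\Lambda$.

The observed field is $PX_t=\sum_{k\le m}y_k(t)P\varphi_k$, where $y_k=\sqrt{\beta_k}\,x_k$. The $y_k$ are independent Ornstein–Uhlenbeck processes, with rates $\lambda_k$ and squared volatilities $\epsilon^2\beta_k\mu_k^{-\alpha}$. They start from $y_1(0)=1$ and $y_k(0)=0$ for $k\ge2$. It therefore suffices to sum the divergences of the sampled $y_k$.

Consider two sampled Ornstein–Uhlenbeck processes with the same initial value $y(0)$ and rates $\lambda,\lambda'$. We use three bounds on their divergence.

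- **(K1)** If both have squared volatility $s$, it is at most $(\lambda-\lambda')^2\{y(0)^2/(2s)+1/(4\lambda)\}$.
- **(K2)** If $\lambda=\lambda'$ and the squared volatilities have ratio $1+x$ with $|x|\le1/2$, it is at most $CNx^2$.
- **(K3)** If the stationary variances agree, $y(0)=0$ and $\lambda,\lambda'\ge cN$, it is at most $CN(e^{-\lambda/N}-e^{-\lambda'/N})^2$.

The first is Girsanov's formula for the whole path. The other two follow by summing the divergences of the $N$ Gaussian transitions.

As the base model, take $(\alpha,\theta_2,\theta_0)$ at the center of $\Xi$, or use the given $\alpha$ when it is known. Let $\beta_k=1-k/(2m)$ and $\mu_k=k\mu_1$, where $\mu_1\ge1$ is a constant with $\theta_2\mu_1\ge2|\theta_0|$. Primes mark the alternative, and quantities not mentioned are unchanged. Let $c_0$ be a small constant.

**First alternative.** Put $\nu=M\wedge N$ and $h=c_0/\nu$. Let $\iota=1$ if $\alpha$ is unknown and $\iota=0$ if it is known. Define
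$$
\alpha'=\frac\alpha{1+\iota h},\qquad\theta_2'=\theta_2e^{-h}\nu^{-\iota h},\qquad\mu_k'=\mu_k^{1+\iota h}\quad(k\le\nu),
$$
and choose $\theta_0'$ so that $\lambda_1'=\lambda_1$. For large $\nu$,
$$
|\alpha'-\alpha|\asymp\iota h,\qquad|\theta_2'-\theta_2|\asymp|\theta_0'-\theta_0|\asymp h(\log\nu)^\iota .\tag{4.7}
$$

For $k\le\nu$ the volatilities are unchanged, and $\theta_2'\mu_k'=\theta_2\mu_ke^{-h}(\mu_k/\nu)^{\iota h}$. Since $\log\nu\le k(1+\log(\nu/k))$, we get
$$|\lambda_k'-\lambda_k|\lesssim hk(1+\log(\nu/k)).$$
The first mode contributes nothing to the divergence. By (K1), the other modes $k\le\nu$ contribute at most
$$Ch^2\sum_{k\le\nu}k(1+\log(\nu/k))^2\lesssim c_0^2 .$$

For $\nu<k\le m$ and $|x|\le1$, define
$$
\chi_k(x)=x+\alpha'\log\frac{\lambda_ke^x+\theta_0'}{\theta_2'}-\alpha\log\mu_k .
$$
Then $\chi_k'\ge1$, and
$$
|\chi_k(0)|=\alpha'\Big|h+\iota h\log\frac\nu{\mu_k}+\log\Big(1+\frac{\theta_0'-\theta_0}{\theta_2\mu_k}\Big)\Big|\lesssim h\Big(1+\log\frac k\nu\Big)\le\frac{hk}\nu .
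$$

*Case $N\ge M$.* Choose $\mu_k'$ so that $\lambda_k'=\lambda_k$, and put $\beta_k'=\beta_ke^{\chi_k(0)}$. Since $hk/\nu=c_0k/m$, we have $|\beta_k'-\beta_k|\le k/(2m)$ for small $c_0$. Hence $\beta_k'$ is admissible. The process $y_k$ has exactly the same law in both models.

*Case $\log M\le N<M$.* Here $|\chi_k(0)|\lesssim c_0$. So $\chi_k$ has a root $x_k$ with $|x_k|\le|\chi_k(0)|\le1$. Choose $\mu_k'$ so that $\lambda_k'=\lambda_ke^{x_k}$. The stationary variance of $y_k$ is then unchanged. By (K3), these modes contribute at most
$$CNh^2\sum_{k>N}(k/N)^4e^{-ck/N}\lesssim c_0^2 .$$

In both cases $\mu_k'\asymp\lambda_k'\asymp k$ for all $k$, and the total divergence is $O(c_0^2)$. By (4.7), this proves part 1 and its version for known $\alpha$. For $N\ge M$ it also gives the term $(\log M)^\iota/M$ in part 2. For $N<M$, that term is smaller than $N^{-1/2}$.

**Second alternative.** Let $\theta_0'=\theta_0+c_0\epsilon$. By (K1), the divergence is at most $Cc_0^2\epsilon^2(\epsilon^{-2}+\log m)$. This is $O(c_0^2)$ when $\epsilon^2\log M\le1$, which gives the term $\epsilon$.

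**Third alternative.** Let $\theta_0'=\theta_0+c_0N^{-1/2}$ and $\mu_k'=\mu_k+c_0N^{-1/2}/\theta_2$. The rates $\lambda_k$ are unchanged. By (K2), the divergence is at most $Cc_0^2\sum_kk^{-2}$. This gives the term $N^{-1/2}$ and completes part 2.

**Complete systems.** In any of these models, fix $J\ge m$ and keep $e_1,\dots,e_J$ and all $\mu_k$. Replace the other $e_k$ by the eigenfunctions of the Dirichlet form on $H_0^1(D)\cap\{e_1,\dots,e_J\}^\perp$. The new system is complete, and $\|\nabla e_k\|^2\le8\pi^2k$ for $k>J$. The coercivity inequality persists with twice the constant.

The data change by an independent noise that tends to zero in probability as $J\to\infty$. The $P\varphi_k$ are non-zero multiples of the discrete sine basis vectors, so they span the range of $P$. Hence the original data at positive times have a density, and the laws converge in total variation. For large $J$, the distance within each pair is at most $1/2$. ∎

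### 4.5 Auxiliary results

**Lemma 4.3.** *Let $x$ be a stationary Ornstein–Uhlenbeck process with rate $\lambda$ and variance $v$. Let $s>0$ and $u=\lambda s$.*

1. *The covariance matrix of $(\mathsf T_sx_{t+i(r+1)s})_i$ lies between $v\tanh(u)I$ and $4^rv\tanh(u/2)I$.*
2. *For $t'\ge0$, $\mathsf E[\mathsf T_sx_t\,\mathsf T_sx_{t+rs+t'}]=v(1-e^{-u})^{2r}e^{-\lambda t'}$.*
3. *$\big|\mathsf E(\mathsf T_sx_t)^2-2\binom{2r-2}{r-1}vu\big|\lesssim vu^2$.*

*Proof.* Put $z=e^{-u}$. On the lattice $t+s\mathbb Z$, the covariance operator of the differences has symbol
$$v(1-z^2)\,\frac{|1-e^{\mathrm i\xi}|^{2r}}{|1-ze^{\mathrm i\xi}|^2}.$$
Since $|1-ze^{\mathrm i\xi}|\ge\frac{1+z}2|1-e^{\mathrm i\xi}|$, the upper bound in (1) follows.

For the lower bound, condition on all lattice values except those at the times $t+i(r+1)s$. The excluded values are conditionally independent, with variance $v(1-z^2)/(1+z^2)=v\tanh u$. Each appears in exactly one of the differences, with coefficient $1$.

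Part (2) follows from the binomial theorem, since $r$ is even.

For (3), let $c_l=(-1)^l\binom rl$ and expand $v\sum_{l,l'}c_lc_{l'}e^{-u|l-l'|}$ to first order in $u$. The constant term vanishes. The quantity $-\frac12\sum_{l,l'}c_lc_{l'}|l-l'|$ is the variance of the $r$-th unit difference of a Wiener process, which equals $\binom{2r-2}{r-1}$. ∎

**Lemma 4.4.** *Let $Z,V:\mathbb R^n\to H$ be centered and jointly Gaussian, with columns in the closed span of $\{e_k\}$. Suppose that the pairs $(z_k,z_k')=(Z^*e_k,V^*e_k)$ are independent, and that $z_k$ and $z_k'$ have covariance at most $Cd_kI_n$. Then, for bounded $B$,*
$$\operatorname{Var}\operatorname{tr}(BZV^*)\lesssim n\sum_{k,l}d_kd_l\langle Be_k,e_l\rangle^2 .$$

*Proof.* The trace equals $\sum_{k,l}\langle Be_k,e_l\rangle\,z_k\cdot z_l'$. Terms belonging to different unordered pairs $\{k,l\}$ are uncorrelated. The cross-covariance of $z_k$ and $z_k'$ has norm at most $Cd_k$. By Isserlis' theorem, $\operatorname{Var}(z_k\cdot z_l')\lesssim nd_kd_l$ for all $k,l$. ∎

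**Lemma 4.5.** *Let $\ell\in\{r,3r\}$ and $a\in[1,\ell-1]$. Then $|w_h(\ell,a)|\le\bar w_h:=Cp^{-1}(1+h/p)^{-2}$, and*
$$
\sup_{u>0}\Big|\sum_{0\le h\le N/20}w_h(\ell,a)e^{-uh/p}-(1-e^{-u})^\ell u^{-a}b_p(u)\Big|\lesssim\tau .
$$

*Proof.* The $\ell$-th difference of $t_+^{a-1}$ is bounded for $t\le\ell+1$. By the mean value theorem, it is $O(t^{a-1-\ell})=O(t^{-2})$ for larger $t$. Averaging over $U_p\in[0,1]$ gives the first bound. In particular, the terms with $h>N/20$ have total weight $O(p/N)=O(\tau)$.

The function $g_{\ell,a}$ is continuous and vanishes for $t\le0$. For $\operatorname{Re}\zeta>0$, its Laplace transform is
$$
\widehat g(\zeta)=(1-e^{-\zeta})^\ell\zeta^{-a}\Big(\frac{1-e^{-\zeta/p}}{\zeta/p}\Big)^p .
$$
The Poisson summation formula gives
$$\sum_{h\ge0}w_h(\ell,a)e^{-uh/p}=\sum_{j\in\mathbb Z}\widehat g(u+2\pi\mathrm ipj).$$
The term $j=0$ is $(1-e^{-u})^\ell u^{-a}b_p(u)$. For $j\ne0$, the term has modulus at most $(2\pi|j|)^{-p}$. Since $p\ge\log N$, these terms sum to $O(1/N)=O(\tau)$. ∎
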